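# Class Preserving Learning of Parsable Concatenations from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi and Yokomori proved that $(k,l)$-$CLTS$, the class of locally parsable concatenations of strictly locally testable languages, can be learned from positive data with polynomial update time if conjectures outside the class are allowed. They asked whether an efficient class preserving learner exists. We give one for all $k,l\ge1$. Its update time is linear in the current example, its number of mind changes is linear in the first example, and every target has a characteristic sample of constantly many strings of linear length. The factors may come from any finite class of regular languages of non-null strings. With polynomial bounds, the local parser may also be replaced by any finite-state parser of bounded lag. We further show that these guarantees fail for unrestricted concatenations, unconditionally for $k\ge2$, and unless P = NP for $k=1$.

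## 1 Introduction

In Gold's model of identification in the limit, a learner reads examples of an unknown language and must eventually settle on a correct description of it [Gol67]. Positive examples do not suffice for all regular languages. They do suffice for the $k$-reversible languages [Ang82] and for the strictly $k$-testable languages [GV90].

Kobayashi and Yokomori [KY94] studied concatenations of locally testable languages. They proved that $CLT^{\le k}$ and $CLTS^{\le k}$ are identifiable, without a time bound. Their main theorem concerns the subclass $(k,l)$-$CLTS$, in which a sliding window finds the concatenation points. Its members are $(k+2l)$-reversible, so Angluin's algorithm learns them with polynomial update time. That algorithm may conjecture languages outside the class, and [KY94] leaves efficient *class preserving* learning open. Later work generalized reversibility [HKY98, Fer00], treated unions of strictly testable languages [LHV18], and developed distributional learning relative to a finite monoid [Kur26]. We know of no earlier answer to the question.

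This paper answers it positively, with linear bounds on update time, mind changes and sample size (Theorem 6). The answer is a special case of a theorem on concatenations of regular languages whose concatenation points are found by finite automata (Theorem 5).

Section 2 defines these concatenations. Section 3 shows that they reach beyond every class of function distinguishable languages, Fernau's generalization of reversibility. Section 4 first shows what can and cannot be done without a parser, and then constructs the learner.

## 2 Parsable Concatenations

We fix a finite alphabet $\Sigma$. All languages to be learned are non-empty subsets of $\Sigma^+$. We write $\Sigma^{\ge n}$ for the set of strings of length at least $n$.

We follow the definitions of [MP71, KY94]. An occurrence of a substring is *interior* if it uses neither the first nor the last letter. A language is *$k$-testable* if membership of a string of length at least $k$ depends only on its prefix, its suffix and its set of interior substrings, all of length $k$. It is *strictly $k$-testable*, with *triple* $\langle A,B,C\rangle$, if such a string is a member exactly when its prefix is in $A$, its suffix is in $B$, and its interior substrings are in $C$. Shorter strings are unconstrained. The finite classes $LT^{\le k}$ and $LTS^{\le k}$ consist of the languages that are $j$-testable, respectively strictly $j$-testable, for some $j\le k$.

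Throughout, $\mathcal C$ is a finite class of non-empty regular subsets of $\Sigma^+$. For $\beta=(B_1,\dots,B_n)\in\mathcal C^n$ with $n\ge1$, let $L(\beta)=B_1\cdots B_n$. These languages form the class $Con(\mathcal C)$. We put $CLT^{\le k}=Con(LT^{\le k})$ and $CLTS^{\le k}=Con(LTS^{\le k})$. The components of sequences named $\alpha$ and $\beta$ are always written $A_i$ and $B_i$.

A *parser* $P$ is a nondeterministic finite automaton over $\Sigma$, without null moves, in which some transitions are marked as *cuts*. We require that each string has at most one accepting path, and that each accepting path ends with a cut. Splitting an accepted string $w$ after every cut gives the tuple $P(w)$ of its *pieces*. It is computable in linear time: a backward pass finds the states from which each suffix is accepted, and a forward pass finds the path.

Let $d$ be a non-negative integer or $\infty$. A sequence $\beta\in\mathcal C^n$ is *$(P,d)$-parsable* if, for all $v_1\in B_1,\dots,v_n\in B_n$, the parser accepts $v=v_1\cdots v_n$ and the following hold.

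**(P1)** $P(v)\in B_1\times\dots\times B_n$.

**(P2)** For each $i$, the number of cuts of $v$ among its first $|v_1\cdots v_i|$ positions differs from $i$ by at most $d$.

We call $d$ the *lag*. The pieces need not equal the $v_i$, so the concatenation may be ambiguous. For a parsable $\beta$ we have

$$w\in L(\beta)\iff P\text{ accepts }w\text{ and }P(w)\in B_1\times\dots\times B_n.\tag{1}$$

For a finite set $\mathcal P$ of parsers, $PCon(\mathcal C,\mathcal P,d)$ is the class of all $L(\beta)$ such that $\beta$ is $(P,d)$-parsable for some $P\in\mathcal P$.

A *parse set of length $l\ge1$* is a set $PS$ of pairs of strings of length at most $l$. It cuts $w$ at position $i\ge1$ if $i=|w|$, or if $w=xpqy$ with $(p,q)\in PS$ and $i=|xp|$. The strings with these positions marked form a regular language. A deterministic automaton for that language becomes a parser when the marks are read as cuts. We call such parsers *local*, and write $\mathcal P_l$ for the finite set of them.

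The class $(k,l)$-$CLTS$ of [KY94] is exactly $PCon(LTS^{\le k},\mathcal P_l,\infty)$. We also define the larger class $(k,l)$-$CLT=PCon(LT^{\le k},\mathcal P_l,\infty)$.

For a local parser, let $c(x,y)$ be the number of cuts of $xy$ among its first $|x|$ positions.

**Lemma 1** Let $P\in\mathcal P_l$. If $xy'$ and $x'y'$ have equally many cuts, then $|c(x,y)-c(x',y')|\le2l$ for every $y$.

**Proof**
Whether a position is a cut depends only on the at most $l$ letters on each side of it. Hence $|c(x,y)-c(x,y')|\le l$. For the same reason, the numbers of cuts of $xy'$ and $x'y'$ inside the suffix $y'$ differ by at most $l$. The totals agree, so $|c(x,y')-c(x',y')|\le l$. □

**Lemma 2** $PCon(\mathcal C,\mathcal P_l,\infty)=PCon(\mathcal C,\mathcal P_l,2l)$.

**Proof**
Let $\beta$ satisfy (P1), let $v_i\in B_i$, and let $P(v_1\cdots v_n)=(u_1,\dots,u_n)$. Put $x=v_1\cdots v_i$, $y=v_{i+1}\cdots v_n$, $x'=u_1\cdots u_i$ and $y'=u_{i+1}\cdots u_n$. Both $xy'$ and $x'y'$ are in $L(\beta)$, so both have $n$ cuts. Since $c(x',y')=i$, Lemma 1 gives (P2) with $d=2l$. □

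## 3 Comparison with Function Distinguishable Languages

The empty parse set shows that $(k,l)$-$CLT$ contains $LT^{\le k}$. It therefore contains languages that are not reversible [KY94, Lemma 3], and the method of [KY94] does not apply to it.

Fernau [Fer00] generalized that method's underlying class. Let $f$ be a function on $\Sigma^*$ with finite range, such that $f(x)=f(y)$ implies $f(xu)=f(yu)$. A language $L$ is *$f$-distinguishable* if $f(x)=f(y)$ and $xu,xv,yu\in L$ imply $yv\in L$. For each fixed $f$, these languages are efficiently learnable.

**Example 1** Let $a,b\in\Sigma$. Let $P_0$ cut a string of odd length after every letter, and a string of even length after every letter except the first. Let $n$ be even, and let each $X_t$ be $\{a\}$ or $\{a,b\}$. Then $(\{b,ba\},X_1,\dots,X_n)$ is $(P_0,0)$-parsable, and all its factors are strictly 2-testable. □

**Theorem 1** There is no $f$ for which all members of $PCon(LTS^{\le2},\{P_0\},0)$ are $f$-distinguishable.

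**Proof**
Suppose that $f$ takes $r$ values. Put $M=2r+2$ and $z_i=ba^iba^{M-i}$. There are distinct even $i,j\in\{2,\dots,M\}$ with $f(z_i)=f(z_j)$. In Example 1, take $n=M+2$, and take $X_t=\{a,b\}$ exactly for $t\in\{i,i+1,j+1\}$. The resulting language contains $z_ia$, $z_iaa$ and $z_ja$. It does not contain $z_jaa$, because $X_j=\{a\}$. □

## 4 Learnability Results

### 4.1 Definitions

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. A learner outputs a conjecture after each example. It *identifies* a class if, on every presentation of every member $L$, its conjectures converge to a representation of $L$.

A learner is *consistent* if each conjecture contains all examples read so far. It is *conservative* if it keeps any conjecture that contains them. It is *class preserving* if its representations describe exactly the languages of the class. As in [KY94], we call a learner *efficient* if it is consistent and conservative and its update time is polynomial in $|w_1|+\dots+|w_t|$.

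A *mind change* is a change of conjecture. A finite set $T\subseteq L$ is a *characteristic sample* of $L$ for a learner if, on every presentation of $L$, all conjectures made once $T$ has appeared represent $L$ (cf. [Hig97]).

Time is measured on a unit-cost random access machine. Constants and degrees of polynomials may depend on $\Sigma$, $\mathcal C$, $\mathcal P$ and $d$. The number of factors of the target is unbounded, and the learner knows neither this number nor the target's parser.

### 4.2 Learnability of Unrestricted Concatenations

If conjectures may leave the class and mind changes are not counted, no parser is needed. This is an application of Pitt's delaying technique [Pit89].

**Theorem 2** $Con(\mathcal C)$, and in particular $CLT^{\le k}$, has an efficient learner that conjectures deterministic finite automata.

**Proof**
The target has at most $|w_1|$ factors. Fix a procedure that, given $w_1$, lists automata for all concatenations of at most $|w_1|$ factors, with proper subsets before their supersets.

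The learner keeps its conjecture whenever it is consistent. Otherwise, and on the first example, it runs the procedure for $|w_1|+\dots+|w_t|$ steps. If the procedure halts, the learner outputs the first consistent automaton on the list. If not, it outputs an automaton accepting exactly the examples.

For large $t$ the procedure halts in time, and from then on conjectures only move forward in the finite list. So they converge, and the last one contains the target. It is either a set of examples or the first consistent language on the list. In neither case can it properly contain the target. □

This learner has no useful bound on the data that it needs. For $k\ge2$, no learner has a polynomial bound.

**Theorem 3** Let $|\Sigma|\ge2$, and consider any learner that identifies $CLTS^{\le2}$, with any representations and any running time. Every characteristic sample of the $n$-factor language $\Sigma^{\ge n}$ has at least $|\Sigma|^n$ strings. If the learner is consistent and conservative, it makes at least $|\Sigma|^n$ mind changes on some presentation of $\Sigma^{\ge n}$ with $|w_1|=n$.

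**Proof**
For $s\in\Sigma$, the language $D_s=\Sigma\cup(\Sigma-\{s\})\Sigma^*$ is strictly 2-testable, with triple $\langle(\Sigma-\{s\})\Sigma,\Sigma^2,\Sigma^2\rangle$. For $z=s_1\cdots s_n$, put $K_z=D_{s_1}\cdots D_{s_n}$. We claim that

$$K_z=\Sigma^{\ge n}-z\Sigma^+.$$

Strings of length $n$ lie in both sides. In a factorization of a longer string of $K_z$, let the $i$th part be the first of length at least two. It starts at position $i$ with a letter other than $s_i$. Conversely, if a longer string differs from $z$ at position $i$, we can take all parts except the $i$th to be single letters. This proves the claim.

A subset $T$ of $\Sigma^{\ge n}$ with fewer than $|\Sigma|^n$ strings lies in some $K_z$. If $T$ were characteristic for $\Sigma^{\ge n}$, the learner would fail on presentations of $K_z$ that begin with $T$.

For the second statement, start with any string of length $n$. Until $|\Sigma|^n$ further examples have been given, all examples lie in some $K_z$. The current conjecture then cannot contain $\Sigma^{\ge n}$, since a conservative learner would keep it forever on a presentation of $K_z$. So we can force a mind change by giving a string of $\Sigma^{\ge n}$ outside the conjecture. □

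For $k=1$ the obstacle is computational. We use the following result of Lagoutte and Tavenas [LaT13, Corollary 6]. Given an integer $N$ and strings over a three-letter alphabet, none with two equal adjacent letters, it is NP-complete to decide whether they have a common supersequence of length at most $N$.

**Theorem 4** Let $|\Sigma|\ge3$. Unless P = NP, $CLTS^{\le1}$ has no efficient class preserving learner whose representations admit a polynomial-time membership test.

**Proof**
Let $y_1,\dots,y_r$ and $N$ be an instance over three letters of $\Sigma$. We may assume that the strings are non-null and that $1\le N\le\sum_j|y_j|$.

For $C\subseteq\Sigma$, let $G_C=\Sigma\cup\Sigma C^*\Sigma$, the language with triple $\langle\Sigma,\Sigma,C\rangle$. For $C\ne\emptyset$, let $e_C$ consist of $2N+1$ copies of a string listing the letters of $C$. Suppose that a string is factorized according to $G_{C_1}\cdots G_{C_n}$ with $n\le N$. At most $2N$ positions begin or end a part. Therefore:

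$(*)$ In each occurrence of $e_C$, one of the copies lies in the interior of some part $i$, and then $C\subseteq C_i$.

Obtain $\hat y_j$ from $y_j$ by replacing each letter $s$ with the block $e_{\Sigma-\{s\}}$. Give the learner the strings of

$$S=\{s^N\mid s\in\Sigma\}\cup\{\hat y_1,\dots,\hat y_r\},$$

and let $H\supseteq S$ be its last conjecture. We show that the instance is positive iff $e_\Sigma\notin H$, which decides it in polynomial time.

Since $H$ contains every $s^N$, it has at most $N$ factors, and each factor contains a non-null power of every letter. Hence $H=G_{C_1}\cdots G_{C_n}$ with $n\le N$. If some $C_i$ equals $\Sigma$, then $H=\Sigma^{\ge n}$ and $e_\Sigma\in H$. Otherwise $e_\Sigma\notin H$, by $(*)$.

Suppose that $e_\Sigma\notin H$, and choose $s_i\notin C_i$ for each $i$. Fix a factorization of $\hat y_j$. Then $(*)$ assigns to each letter $s$ of $y_j$ an index $i$ with $s_i=s$. These indices are non-decreasing along $y_j$. They increase strictly because adjacent letters differ. So $s_1\cdots s_n$ is a common supersequence.

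Conversely, let $s_1\cdots s_N$ be a common supersequence, padded to length $N$, and put $K=G_{\Sigma-\{s_1\}}\cdots G_{\Sigma-\{s_N\}}$. Clearly $K$ contains each $s^N$. To factorize $\hat y_j$, assign its blocks to factors by an embedding of $y_j$. Give each unused factor one letter from the end of the preceding block, or from the start of the first block if no block precedes it. Blocks are longer than $N$, so none is exhausted.

Thus $S\subseteq K\subseteq\Sigma^{\ge N}$, while $e_\Sigma\notin K$ by $(*)$. If $e_\Sigma\in H$, then $H=\Sigma^{\ge n}$ properly contains $K$. The conservative learner would then fail on a presentation of $K$ that continues the examples given. Hence $e_\Sigma\notin H$. □

### 4.3 Finding a Minimal Parsable Concatenation

Write $\mathcal L=PCon(\mathcal C,\mathcal P,d)$. Following Angluin [Ang80], our learner will conjecture a member of $\mathcal L$ that is minimal under inclusion among those containing the sample. The task is to compute one.

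There are three difficulties. First, a set of pieces need not have a least cover in $\mathcal C$. For example, $\{a,aa\}$ and $\{aa,aaa\}$ are in $LTS^{\le2}$, but $\{aa\}$ is not. Second, covers chosen separately need not form a parsable sequence. Third, a language that is minimal for one parser may properly contain a consistent language belonging to another.

The *type* of a string $x$ is $\{C\in\mathcal C\mid x\in C\}$. A deterministic finite automaton computes it. We run this automaton alongside each parser and restart it after every cut. We may thus assume that each cut transition is labelled with the type of the piece that it ends.

A parser $P$ is *live* for a non-empty finite sample $S$ if it accepts all strings of $S$ and splits them into the same number $n_P$ of pieces. Its *table* is then $(V_{P,1},\dots,V_{P,n_P})$, where $V_{P,i}$ is the intersection of the types of the $i$th pieces. Note that $n_P\le|w|$ for every $w\in S$. By (1), a $(P,d)$-parsable sequence $\beta$ satisfies

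$$S\subseteq L(\beta)\iff P\text{ is live and }\beta\in V_{P,1}\times\dots\times V_{P,n_P}.\tag{2}$$

Such a $\beta$ is *$P$-minimal* if no $(P,d)$-parsable $\gamma$ has $S\subseteq L(\gamma)\subsetneq L(\beta)$.

We first show that a finite automaton recognizes $P$-minimality from the table. The last step of the proof is the usual closure argument for automatic structures [KN95]. Such structures are connected with linear-time learning in [CJSS13].

**Lemma 3** Let $d<\infty$. For each parser $P$ there is a deterministic finite automaton $M_P$, independent of $S$, with the following property. If $P$ is live with table $(V_1,\dots,V_n)$, then $M_P$ accepts $(V_1,A_1)\cdots(V_n,A_n)$ iff $\alpha$ is $P$-minimal.

**Proof**
For $\alpha,\beta\in\mathcal C^n$, write $\alpha\preceq\beta$ if, for all $v_i\in A_i$, the parser accepts $v=v_1\cdots v_n$, condition (P2) holds, and $P(v)\in B_1\times\dots\times B_n$. Then $\alpha$ is parsable iff $\alpha\preceq\alpha$. If both sequences are parsable, (1) shows that $\alpha\preceq\beta$ iff $L(\alpha)\subseteq L(\beta)$.

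We claim that the strings $(A_1,B_1)\cdots(A_n,B_n)$ with $\alpha\preceq\beta$ form a regular language. Consider the regular set of strings

$$(A_1,B_1)\,v_1\,(A_2,B_2)\,v_2\cdots(A_n,B_n)\,v_n\qquad(v_i\in A_i).$$

Call such a string *bad* if $v_1,\dots,v_n$ witness $\alpha\not\preceq\beta$. Those for which $P$ rejects $v$ form a regular set.

To recognize the other bad strings, an automaton guesses the accepting path of $v$. It tracks the number $e$ of cuts read minus the number of pairs read. Condition (P2) fails iff $e>d$ at some moment, or $e<-d$ at the end of some $v_i$. Until this happens we have $-d-1\le e\le d$, so finite memory suffices.

The automaton also matches $B_j$ with the type of the $j$th cut. The unmatched languages, or the unmatched types, wait in a queue of length $|e|$. It accepts if the guessed path is accepting and one of the following occurs: (P2) fails, some $B_j$ is missing from the $j$th type, or $e\ne0$ at the end. Hence the bad strings form a regular set. Erasing the letters of $\Sigma$ and complementing proves the claim.

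By (2), $\alpha$ is $P$-minimal iff $\alpha\in\prod_iV_i$, $\alpha\preceq\alpha$, and there is no $\gamma\in\prod_iV_i$ with $\gamma\preceq\gamma$, $\gamma\preceq\alpha$ and $\alpha\not\preceq\gamma$. All these sequences have length $n$ and can be written on parallel tracks. Closure of the regular languages under Boolean operations and projection gives $M_P$. □

Next we compare languages belonging to different parsers. Let $p,q$ be states of a parser, and let $A\in\mathcal C$. A *$(p,A,q)$-path* is a path from $p$ to $q$ that reads a string of $A$. Its *trace* is the sequence of the types of its cuts. The traces of all $(p,A,q)$-paths form a regular language. We call $(p,A,q)$ *uniform* if they all have the same length. In that case they form a finite list, which can be computed in advance.

Let $P'$ be a parser with state set $Q$, and let $\alpha\in\mathcal C^n$. For $0\le i\le n$, let $I_i$ be the set of states reached from an initial state by some string of $A_1\cdots A_i$. Let $F_i$ be the set of states from which some string of $A_{i+1}\cdots A_n$ leads to a final state. Put $Q_i=I_i\cap F_i$.

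**Lemma 4** Let $\beta\in\mathcal C^m$ be $(P',d)$-parsable. Then $L(\alpha)\subseteq L(\beta)$ iff $P'$ accepts all of $L(\alpha)$ and there are maps $g_i:Q_i\to\{0,\dots,m\}$, with $g_0\equiv0$ and $g_n\equiv m$, that satisfy the following for $1\le i\le n$.

**(E$_i$)** For all $p\in Q_{i-1}$ and $q\in Q_i$, every $(p,A_i,q)$-path has exactly $g_i(q)-g_{i-1}(p)$ cuts, and the type of its $r$th cut contains $B_{g_{i-1}(p)+r}$.

**Proof**
Suppose that $L(\alpha)\subseteq L(\beta)$, and let $q\in Q_i$. Consider the paths from an initial state to $q$ that read a string of $A_1\cdots A_i$. One fixed continuation extends each of them to an accepting path for a string of $L(\alpha)$. That accepting path has $m$ cuts. So the paths under consideration all have the same number of cuts, which we take as $g_i(q)$. Each path in (E$_i$) extends on both sides to an accepting path for a string of $L(\alpha)$, and so (1) gives (E$_i$).

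Conversely, the accepting path of $v_1\cdots v_n$, with $v_i\in A_i$, is in $Q_i$ after reading $v_i$. By the conditions (E$_i$), it has $m$ cuts, and its $j$th piece lies in $B_j$ for every $j$. □

**Lemma 5** Let $d<\infty$. Suppose that we are given a string $w\in S$, the table of a live parser $P$, and a $(P',d)$-parsable $\beta$ with $S\subseteq L(\beta)$. In time polynomial in $|w|$, we can find a $P$-minimal $\alpha$ with $L(\alpha)\subseteq L(\beta)$, or report that there is none. If $P'$ is local, the time is $O(|w|)$.

**Proof**
Let $n=n_P$, and let $m$ be the length of $\beta$. Both are at most $|w|$.

A finite automaton reading $\alpha$ can check that $P'$ accepts all of $L(\alpha)$. It stores the set of states that strings of $A_1\cdots A_i$ reach in a determinization of $P'$. Let $M$ be its product with $M_P$.

Form a graph with layers $0,\dots,n$. A vertex is a tuple $(s,I,F,g)$, where $s$ is a state of $M$, $I,F\subseteq Q$, and $g:I\cap F\to\{0,\dots,m\}$. An edge labelled $A$ joins $(s,I,F,g)$ in layer $i-1$ to $(s',I',F',g')$ in layer $i$ if:

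- $M$ goes from $s$ to $s'$ on $(V_{P,i},A)$;
- $I'$ is the set of states reached from $I$ by strings of $A$;
- $F$ is the set of states from which a string of $A$ reaches $F'$;
- (E$_i$) holds for $A$, $g$ and $g'$.

The sources are the vertices of layer $0$ in which $s$ is initial, $I$ is the set of initial states, and $g\equiv0$. The sinks are the vertices of layer $n$ in which $s$ is accepting, $F$ is the set of final states, and $g\equiv m$. By Lemmas 3 and 4, the labels of the paths from a source to a sink are exactly the required sequences $\alpha$.

An edge can be tested in constant time. Indeed, (E$_i$) fails if one of its triples is not uniform, and otherwise it concerns a fixed finite list of traces. Each layer has $O((m+1)^{|Q|})$ vertices, so the search takes polynomial time.

Now let $P'\in\mathcal P_l$. Write $P(w)=(u_1,\dots,u_n)$, and put $x'=u_1\cdots u_i$ and $y'=u_{i+1}\cdots u_n$. Let $h_i=c(x',y')$, where $c$ counts the cuts of $P'$. All $h_i$ are computable in time $O(|w|)$.

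Every solution $\alpha$ has $u_j\in A_j$ for all $j$. For $q\in Q_i$, we have $g_i(q)=c(x,y)$ for some $x\in A_1\cdots A_i$ and $y\in A_{i+1}\cdots A_n$. Both $xy'$ and $x'y'$ lie in $L(\alpha)\subseteq L(\beta)$, so both have $m$ cuts. Lemma 1 gives $|g_i(q)-h_i|\le2l$. We may therefore restrict layer $i$ to maps with values within $2l$ of $h_i$. Each layer then has constant size. □

**Lemma 6** Suppose that $d<\infty$, or that $\mathcal C$ is closed under non-empty intersections. Let $S$ be contained in some member of $\mathcal L$. From the tables of the live parsers and any $w\in S$, we can compute a minimal member of $\mathcal L$ containing $S$ in time polynomial in $|w|$. If $d<\infty$ and all parsers are local, the time is $O(|w|)$.

**Proof**
First let $d<\infty$. We treat each live parser $P$ once, maintaining a candidate. If there is no candidate yet, we search for any $P$-minimal sequence. This is a path search in $n_P+1$ layers of states of $M_P$, and takes linear time. If there is a candidate $\beta$, we use Lemma 5 to search for a $P$-minimal $\alpha$ with $L(\alpha)\subseteq L(\beta)$. Any sequence found becomes the new candidate.

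Some search succeeds, because $S$ lies in a member of $\mathcal L$. Let $H$ be the language of the last candidate. Suppose that $S\subseteq L(\gamma)\subseteq H$, where $\gamma$ is $(P,d)$-parsable.

The candidates only decrease. So when $P$ was treated, the candidate, if there was one, contained $L(\gamma)$. Since $\mathcal C^{n_P}$ is finite, $L(\gamma)$ contains the language of a $P$-minimal sequence. That search therefore returned some $\alpha$. Now $L(\gamma)\subseteq H\subseteq L(\alpha)$, and $P$-minimality forces equality. Hence $H$ is minimal.

Next let $d=\infty$, with $\mathcal C$ closed under non-empty intersections. For each live $P$ we work on a copy of its table, enlarging the sample as follows. If $P$ is no longer live or some $V_{P,i}$ is empty, we discard $P$. Otherwise we let $A_i\in\mathcal C$ be the intersection of the members of $V_{P,i}$. We then search for $v\in L(\alpha)$ such that $P(v)$ is undefined or lies outside $\prod_iA_i$. If there is such a $v$, we enter it in the table and repeat.

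The strings with this defect are accepted by a nondeterministic automaton with $O(n_P)$ states, so each search takes polynomial time. Each round makes $P$ cease to be live or shrinks some $V_{P,i}$, so there are $O(n_P)$ rounds.

By (2) and induction, the language of every $(P,\infty)$-parsable sequence that covers $S$ contains each successive $L(\alpha)$, and hence each added $v$. We thus obtain the least such language whenever there is any. The same automata decide inclusion between these at most $|\mathcal P|$ languages, and we select a minimal one. □

### 4.4 Characteristic Samples

**Lemma 7** Let $L=L(\alpha)$ with $\alpha\in\mathcal C^n$. There is a set $T\subseteq L$ of $O(n)$ strings, each of length $O(n)$, such that every member of $\mathcal L$ containing $T$ contains $L$. If all parsers are local, $O(1)$ strings suffice.

**Proof**
Choose a constant $\kappa$ such that the following hold for all $P\in\mathcal P$, all $A\in\mathcal C$ and all states $p,q$ of $P$.

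- Each string of $A$ acts on a fixed determinization of $P$ in the same way as some string of $A$ of length at most $\kappa$.
- If $(p,A,q)$ is uniform, each of its traces comes from a $(p,A,q)$-path of length at most $\kappa$.
- If it is not uniform, two $(p,A,q)$-paths of length at most $\kappa$ have different numbers of cuts.

Call $v_1\cdots v_n$ *short* if $v_i\in A_i$ and $|v_i|\le\kappa$ for all $i$. For each $P$ we construct a set $T_P$ of short strings such that $T_P\subseteq L(\beta)$ implies $L\subseteq L(\beta)$ for all $(P,d)$-parsable $\beta$. The union of these sets is $T$.

If $P$ rejects a string of $L$, it rejects a short one, and that string alone forms $T_P$. Otherwise, if two short strings have different numbers of pieces, they form $T_P$. In both cases no $(P,d)$-parsable $\beta$ has $T_P\subseteq L(\beta)$.

In the remaining case, $P$ accepts all of $L$, and all short strings have the same number $m\le\kappa n$ of pieces. Split the accepting path of any $v_1\cdots v_n$, with $v_i\in A_i$, into its $n$ segments. Each segment belongs to a uniform triple. Otherwise we could shorten the other segments and replace this one in two ways, obtaining short strings with different numbers of pieces. Hence every string of $L$ has the same trace as a short string, and in particular has $m$ pieces.

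For each pair $(j,C)$ such that some string of $L$ has its $j$th piece outside $C\in\mathcal C$, choose a short string with this property. Call it the *witness* of $(j,C)$. Let $T_P$ consist of all witnesses and one fixed short string $u_1\cdots u_n$. If $T_P\subseteq L(\beta)$, then by (1) the length of $\beta$ is $m$ and no pair $(j,B_j)$ has a witness. So $L\subseteq L(\beta)$. This proves the first statement.

For $P\in\mathcal P_l$, we merge the witnesses. Let $v_1\cdots v_n$ be the witness of $(j,C)$. Take the interval of indices $i$ for which $v_i$ overlaps the $j$th piece. Extend it by $l$ indices on each side, within $\{1,\dots,n\}$, and call the result $J(j,C)$.

Replacing the $v_i$ with $i\notin J(j,C)$ by other strings of $A_i$ preserves the $j$th piece. Indeed, replacements on the left preserve the last $m-j+1$ pieces, and the total remains $m$. Replacements on the right then preserve the first $j$ pieces.

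Put $h_i=c(u_1\cdots u_i,u_{i+1}\cdots u_n)$, so that $0\le h_i-h_{i-1}\le\kappa$. If $v_i$ overlaps the $j$th piece, Lemma 1 gives $h_{i-1}-2l\le j-1\le h_i+2l$. Consequently

$$i\in J(j,C)\ \Longrightarrow\ |j-1-h_i|\le\kappa(l+1)+2l.$$

So each index lies in only $O(1)$ of the intervals. Greedy colouring in order of left endpoints divides them into $O(1)$ families of pairwise disjoint intervals.

For each family, form one short string that agrees with each witness on its interval and uses $u_i$ elsewhere. This string serves as a witness for every pair in the family. □

### 4.5 Efficient Class Preserving Learning

We represent a member of $\mathcal L$ by a pair $(P,\beta)$, where $P\in\mathcal P$ and $\beta$ is $(P,d)$-parsable. In the cases covered by Lemma 6, parsability is decidable by the proofs of Lemmas 3 and 6. These representations are class preserving, and by (1) membership can be tested in linear time.

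The learner treats the example $w_t$ as follows.

1. Parse $w_t$ with every live parser, and update the tables and the set of live parsers. For $t=1$, create the tables.
2. If $t>1$ and the current conjecture still satisfies the right side of (2), keep it.
3. Otherwise output the language given by Lemma 6 with $w=w_t$.

**Theorem 5** Let $\mathcal C$ be a finite class of non-empty regular subsets of $\Sigma^+$, and let $\mathcal P$ be a finite set of parsers. Suppose that $d<\infty$, or that $\mathcal C$ is closed under non-empty intersections. Then this learner is consistent, conservative and class preserving, and it identifies $PCon(\mathcal C,\mathcal P,d)$ in the limit from positive data. Moreover:

**(1)** The time spent on $w_t$ is polynomial in $|w_t|$ alone.

**(2)** After reading any example $w$, it makes at most $|\mathcal P|\,|\mathcal C|\,|w|$ further mind changes.

**(3)** A target with $n$ factors has a characteristic sample of $O(n)$ strings of length $O(n)$.

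If $d<\infty$ and all parsers are local, the time in (1) is $O(|w_t|)$ and the sample in (3) has $O(1)$ strings.

**Proof**
Consistency, conservativeness and class preservation hold by construction. Steps 1 and 2 take time $O(|w_t|)$, since a parser that remains live has $n_P\le|w_t|$. Lemma 6 bounds the time of step 3.

Let $\Phi=\sum_{P\text{ live}}\sum_i|V_{P,i}|$. This number never increases, and it is at most $|\mathcal P|\,|\mathcal C|\,|w|$ once $w$ has been read. A conjecture $(P,\beta)$ is abandoned only when $P$ ceases to be live or some $B_i$ leaves $V_{P,i}$. In both cases $\Phi$ decreases. This gives the bound on mind changes, and so the conjectures converge.

Let $L$ be the target. Each conjecture is minimal among the members of $\mathcal L$ containing some subset of $L$. Hence any conjecture that contains $L$ equals $L$. The final conjecture contains every example, so it equals $L$. Finally, once the set $T$ of Lemma 7 has appeared, every conjecture contains $L$. So $T$ is a characteristic sample. □

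We can now answer the question of [KY94].

**Theorem 6** For all $k,l\ge1$, each of $(k,l)$-$CLTS$ and $(k,l)$-$CLT$ has an efficient class preserving learner. It spends time $O(|w_t|)$ on the example $w_t$ and makes $O(|w_1|)$ mind changes. A target with $n$ factors has a characteristic sample of $O(1)$ strings of total length $O(n)$. For $|\Sigma|\ge2$, every learner for either class makes $\Omega(|w_1|)$ mind changes in the worst case.

**Proof**
By Lemma 2, the two classes are $PCon(LTS^{\le k},\mathcal P_l,2l)$ and $PCon(LT^{\le k},\mathcal P_l,2l)$. Theorem 5 gives the upper bounds.

The languages $\{ab\}$ and $a^+b$ are strictly 1-testable, with triples $\langle\{a\},\{b\},\emptyset\rangle$ and $\langle\{a\},\{b\},\{a\}\rangle$. The parse set $\{(b,a)\}$ therefore places $L_j=(a^+b)^j(ab)^{n-j}$ in both classes, for $0\le j\le n$. These languages form a strictly increasing chain. Start with the example $(ab)^n$. For $j=0,\dots,n$ in turn, present $L_j$ until the learner conjectures it. This forces $n=|w_1|/2$ mind changes. □

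The total length of the sample is also of optimal order, since every string of a target with $n$ factors has length at least $n$.

## 5 Concluding Remarks

The efficient learnability of $(k,l)$-$CLTS$ proved in [KY94] has been strengthened in three respects. The learner is class preserving. Its update time, mind changes and sample size are linear. It also extends to arbitrary finite classes of regular factors and, with polynomial bounds, to finite-state parsers. Theorems 3 and 4 show that these guarantees cannot all be kept for $CLTS^{\le k}$.

Our bounds treat $\Sigma$, $k$ and $l$ as fixed. The constants are very large, because the learner considers every parse set and every factor. Whether class preserving learning is possible in time polynomial in these parameters as well remains open. We also do not know whether $CLTS^{\le k}$ with $k\ge2$ has an efficient class preserving learner. By Theorem 3, any such learner would make exponentially many mind changes.

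## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, vol.45, pp.117-135, 1980

[Ang82] D. Angluin. Inference of reversible languages. *Journal of the ACM*, vol.29, pp.741-765, 1982

[CJSS13] J. Case, S. Jain, S. Seah and F. Stephan. Automatic functions, linear time and learning. arXiv:1306.3726, 2013

[Fer00] H. Fernau. Identification of function distinguishable languages. *Proc. of ALT 2000*, Lecture Notes in Artificial Intelligence **1968**, pp.116-130, 2000

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, vol.10, pp.447-474, 1967

[GV90] P. García and E. Vidal. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol.12, pp.920-925, 1990

[Hig97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, vol.27, pp.125-138, 1997

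[HKY98] T. Head, S. Kobayashi and T. Yokomori. Locality, reversibility, and beyond: learning languages from positive data. *Proc. of ALT 1998*, Lecture Notes in Artificial Intelligence **1501**, pp.191-204, 1998

[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. *Logic and Computational Complexity*, Lecture Notes in Computer Science **960**, pp.367-392, 1995

[Kur26] T. Kuriyama. Distributional learning of context-free languages under fixed finite-monoid typing. arXiv:1409.6247, version of May 2026

[KY94] S. Kobayashi and T. Yokomori. Learning concatenations of locally testable languages from positive data. *Proc. of ALT 1994*, Lecture Notes in Artificial Intelligence **872**, 1994

[LaT13] A. Lagoutte and S. Tavenas. The complexity of Shortest Common Supersequence for inputs with no identical consecutive letters. arXiv:1309.0422, 2013

[LHV18] A. Linard, C. de la Higuera and F. Vaandrager. Learning unions of k-testable languages. arXiv:1812.08269, 2018

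[MP71] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, Cambridge, MA, 1971

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. *Proc. of AII 1989*, Lecture Notes in Artificial Intelligence **397**, pp.18-44, 1989
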